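# Gradually Releasing Private Data after an Arbitrary Private Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koufogiannis, Han and Pappas showed that a Laplace release of data in $(\mathbb R^n,\ell_1)$ can be refined to larger privacy budgets at no cost in accuracy. In the same model of metric privacy, we allow the first release to come from any $\epsilon_0$-private mechanism with known likelihood. Let $\rho=\epsilon_0/\epsilon_1$, where $\epsilon_1$ is the next budget. For fixed $n$ and $\rho\le1/2$, the worst-case relative loss in mean-squared error is $\Theta(\rho^{2n/(2n-1)})$, whereas composition loses $\Theta(\rho)$. For $n=1$ we find an optimal second release for every first release, and the exact worst-case loss. For fixed $\rho$ and $n\to\infty$, composition is asymptotically optimal in the worst case.

## 1 Background and Problem Motivation

Statistics about a population are often published more than once. A first release may be a pilot study or a single alert, and a larger privacy budget may be approved only after that release has proved useful. Under differential privacy [1], the new budget must cover everything published so far. The data holder would like to know how much of the old expenditure can be recovered.

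Koufogiannis, Han and Pappas [2] showed that all of it can be recovered when the first release adds Laplace noise. For data $u\in\mathbb R^n$ with the $\ell_1$-norm and levels $\epsilon_1\le\dots\le\epsilon_m$, they construct responses such that the first $j$ are jointly $\epsilon_j$-private. The $j$-th response has the optimal mean-squared error $2n/\epsilon_j^2$. They conjectured that lossless gradual release is a general feature of differential privacy.

Later work covers the Euclidean norm [3], accuracy-driven stopping with Laplace or Gaussian noise [4], [5], and levels that arrive in any order [6]. Wang et al. [7] treat further discrete and local mechanisms. Gupte and Sundararajan [8] had earlier handled geometric noise. In all these works the designer chooses the whole sequence from one family, and the earlier responses are post-processings of the later ones.

This does not help a data holder whose first release was designed for another purpose, such as a private test or a sample from an exponential mechanism. Such a release need not be a post-processing of any Laplace release. Output-dependent accounting [9] recovers budget when the realized output leaks less than the worst case, but it gives no gain when every output uses the full budget.

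The only general method that we know of is composition. If $\epsilon_0$ has been spent and the new budget is $\epsilon_1$, one adds independent Laplace noise at level $\epsilon_1-\epsilon_0$. With $\rho=\epsilon_0/\epsilon_1$, this multiplies the optimal error by $(1-\rho)^{-2}=1+2\rho+O(\rho^2)$.

Here we remove the assumption on the form of the first release from the theorem of [2]. In every fixed dimension, any private first release is free to first order in $\rho$, and we find the exact exponent of the remaining loss. On the real line we solve the problem of one relaxation completely. For example, doubling the budget costs a factor of $4/3$ in the worst case, against $4$ for composition. We also prove that the worst-case advantage over composition disappears as the dimension grows.

## 2 Main Results

As in [2], we use the metric version of differential privacy [10]. A mechanism $Q$ on $\mathbb R^n$ is *$\epsilon$-private* if
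$$\mathbb P(Qu\in\mathcal S)\le e^{\epsilon\|u-u'\|_1}\,\mathbb P(Qu'\in\mathcal S)$$
for all $u,u'$ and all measurable $\mathcal S$. We write $\mathbb P_u$ and $\mathbb E_u$ when the input is $u$.

Let $Q_0$ be an $\epsilon_0$-private mechanism with any output space, and let $0\le\epsilon_0<\epsilon_1\le\dots\le\epsilon_m$. A *continuation* of $Q_0$ is a mechanism with output $(Y_0,Y_1,\dots,Y_m)$, where $Y_1,\dots,Y_m\in\mathbb R^n$, such that:

- $Y_0$ has the law of $Q_0u$, for every $u$.
- $(Y_0,\dots,Y_j)$ is $\epsilon_j$-private, for every $j$.

A continuation can be run after $Y_0$ is public, by drawing each response from its conditional law given $u$ and the earlier responses. Throughout, $\rho=\epsilon_0/\epsilon_1$. The worst-case price of the first release is
$$\Pi_n(\rho)=\sup_{Q_0}\ \inf_{\text{continuations}}\ \sup_u\ \frac{\mathbb E_u\|Y_1-u\|_2^2}{2n/\epsilon_1^2}.$$
Composition gives $\Pi_n(\rho)\le(1-\rho)^{-2}$.

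The first result holds in every dimension and for any number of levels.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all $n\ge1$ and $0\le\rho\le1/2$.*

*(a) Every $\epsilon_0$-private mechanism has a continuation at levels $\epsilon_1\le\dots\le\epsilon_m$ with*
$$\mathbb E_u\|Y_j-u\|_2^2\le\Big(1+Cn\,\rho^{\frac{2n}{2n-1}}\Big)\frac{2n}{\epsilon_j^2}\qquad\text{for all }u\text{ and all }j\ge1.\tag{1}$$
*The law of the noise $(Y_1-u,\dots,Y_m-u)$ depends neither on $u$ nor on $Q_0$. The law of $(Y_0,\dots,Y_j)$ does not depend on the later levels.*

*(b) There is an $\epsilon_0$-private mechanism with a one-bit output, all of whose continuations satisfy*
$$\sup_u\mathbb E_u\|Y_1-u\|_2^2\ge\Big(1+\frac cn\,\rho^{\frac{2n}{2n-1}}\Big)\frac{2n}{\epsilon_1^2}.\tag{2}$$

The case $\epsilon_0=0$ of part (a) is the result of [2]. Part (b) applies to all continuations, additive or not. Thus a prescribed first release cannot always be continued without loss, and the exponent $2n/(2n-1)$ is optimal. We have not optimized the constants, and the two bounds on the loss differ by a factor of order $n^2$. The construction uses the likelihood of the published value $Y_0$ as a function of $u$. We make no claim about its running time.

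The second result is exact. For $n=1$, let $V^*$ have the density
$$\frac{\epsilon_1-\epsilon_0}{2}\,e^{-\max\{\epsilon_1|v|-a,\,0\}},\qquad a=\frac{\rho}{1-\rho}.\tag{3}$$
This is a Laplace density with a flat top of mass $\rho$. Its tails decay at the full rate $\epsilon_1$.

**Theorem 2.** *Let $n=1$ and $0<\rho<1$. Every $\epsilon_0$-private mechanism has a continuation $(Y_0,Y_1)$ at level $\epsilon_1$ with properties (a) and (b).*

*(a) For every other continuation $(Y_0,Z)$ at level $\epsilon_1$, there is a map $T$, independent of $u$, such that $\hat Z=T(Y_0,Y_1)$ satisfies*
$$\mathbb P_u(\hat Z-u>r)\le\mathbb P_u(Z-u>r),\qquad\mathbb P_u(\hat Z-u<-r)\le\mathbb P_u(Z-u<-r)$$
*for all $u$ and all $r\ge0$.*

*(b) For all $u$ and $r\ge0$, both $\mathbb P_u(Y_1-u>r)$ and $\mathbb P_u(Y_1-u<-r)$ are at most $\mathbb P(V^*>r)$.*

*(c) Conversely, for every $\gamma\in(0,1)$ there is an $\epsilon_0$-private one-bit mechanism, all of whose continuations $(Y_0,Z)$ satisfy $\sup_u\mathbb E_u\ell(|Z-u|)\ge(1-\gamma)\,\mathbb E\ell(|V^*|)$ for every nondecreasing $\ell\ge0$.*

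*In particular,*
$$\Pi_1(\rho)=\frac1{6(1-\rho)^2}+\frac12+\frac{1-\rho}3=1+\frac{\rho^2}2+O(\rho^3).\tag{4}$$

By part (a), one continuation is optimal, after remapping, for every prior and every loss that is nondecreasing in the absolute error. When there is no first release, universal optimality of this kind is known for geometric noise [8], [11] and for Laplace noise [12]. By (4), the worst-case improvement over composition tends to a factor of $6$ as $\rho\to1$.

The third result shows that the improvement must depend on the dimension.

**Theorem 3.** *For $n\ge16$ and $0<\rho<1$,*
$$\Big(1-\frac4{\sqrt n}\Big)^2\frac1{(1-\rho)^2}\le\Pi_n(\rho)\le\frac1{(1-\rho)^2}.$$

## 3 Proofs

### 3.1 Preliminaries

By rescaling, we take $\epsilon_1=1$ and $\epsilon_0=\rho$. Let $\sigma=(1,\dots,1)$ and $g_\epsilon(v)=(\epsilon/2)^ne^{-\epsilon\|v\|_1}$.

Let $\mathcal L_\epsilon$ be the set of functions $F\ge0$ with $F(u)\le e^{\epsilon\|u-u'\|_1}F(u')$ for all $u,u'$. Equivalently, $F\ge0$ is locally Lipschitz and $|\partial_iF|\le\epsilon F$ almost everywhere, for each $i$. This set is closed under nonnegative mixtures, and $\mathcal L_\epsilon\cdot\mathcal L_{\epsilon'}\subseteq\mathcal L_{\epsilon+\epsilon'}$.

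Let $\mu$ be the law of $Y_0$ at $u=0$. There are positive *likelihoods* $f_y\in\mathcal L_\rho$ with
$$\mathbb P_u(Y_0\in dy)=f_y(u)\,\mu(dy).$$
To obtain them, take Radon–Nikodym derivatives at rational $u$, discard one null set of $y$, and extend by continuity. The same applies to every private mechanism. We drop the index $y$ when it is fixed.

We use the following result of [2]. Given $0<\epsilon_1\le\dots\le\epsilon_m$, let $V_m\sim g_{\epsilon_m}$ and $V_j=V_{j+1}+W_j$, where $V_m$ and all coordinates of all the $W_j$ are independent. Each coordinate of $W_j$ is $0$ with probability $(\epsilon_j/\epsilon_{j+1})^2$, and is otherwise Laplace with scale $1/\epsilon_j$. Then $V_j\sim g_{\epsilon_j}$, and $(u+V_1,\dots,u+V_j)$ is $\epsilon_j$-private. We call $V=(V_1,\dots,V_m)$ the *Laplace chain* at these levels.

### 3.2 Proof of Theorem 1(a)

A smoothed version of $f_y$ can be produced by reweighting the Laplace chain. Inverting the noise kernel to find such a post-processing is an idea used in [7], [8]. We then remove the smoothing error by subtracting a narrow peak from the Laplace density. The next lemma shows that this preserves privacy, even if the height of the peak varies quickly with $u$.

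**Lemma 4.** *Let $0<\epsilon<k$, $R\in\mathcal L_{k-\epsilon}$ and $z\in\mathbb R^n$. If $A\epsilon^{n+1}\ge k^{n+1}R(z)$, then $F(u)=A\,g_\epsilon(u-z)-R(u)\,g_k(u-z)$ belongs to $\mathcal L_\epsilon$.*

*Proof.* Since $R(u)\le R(z)e^{(k-\epsilon)\|u-z\|_1}$, we have $\epsilon Ag_\epsilon\ge kRg_k$ everywhere. Hence $F\ge0$, and almost everywhere
$$|\partial_iF|=\big|\operatorname{sgn}(u_i-z_i)(\epsilon Ag_\epsilon-kRg_k)+g_k\partial_iR\big|\le\epsilon Ag_\epsilon-kRg_k+(k-\epsilon)Rg_k=\epsilon F.\qquad\square$$

**Parameters.** If $\rho=0$, use the Laplace chain. Otherwise put $\alpha=2n/(2n-1)$ and
$$k=\tfrac1{112}\,\rho^{-1/(2n-1)}.$$
If $k<2$, then $\rho<224\rho^\alpha$. An independent Laplace chain at levels $\epsilon_j-\rho$ then suffices, because $(1-\rho)^{-2}\le1+6\rho$. Assume from now on that $k\ge2$, and set
$$\kappa=k\Big(1-\frac1{2n}\Big),\qquad\tau=\frac{n\rho}k=112\,n\rho^\alpha,\qquad\eta=10\tau,\qquad\theta=112\tau.$$
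Then $\kappa\ge1$, and Bernoulli's inequality gives $(k/\kappa)^{n+1}\le4$. From $\rho k^{2n-1}=112^{-(2n-1)}$ we get $k\rho\le1$ and $\theta\le k^{-2n}\le\kappa^{-2n}$. In particular $\tau\le1/112$.

**Smoothing and deconvolution.** Let $\nu$ be the $n$-fold product of the signed measure $k^2\delta_0-(k^2-1)\frac k2e^{-k|t|}dt$. This factor has Fourier transform $k^2(1+\xi^2)/(k^2+\xi^2)$. So $\nu$ has total mass one and $g_1*\nu=g_k$. For $f=f_y$, define
$$w=(1+\eta)\,\nu*f,\qquad R=(1+\eta)\,g_k*f-f.$$
All convolutions converge absolutely since $\rho<1$, and
$$g_1*w-R=f.\tag{5}$$

Since $|f(u-v)-f(u)|\le(e^{\rho\|v\|_1}-1)f(u)$,
$$\frac{|\nu*f-f|}f\le\Big(k^2+\frac{(k^2-1)k}{k-\rho}\Big)^n-(2k^2-1)^n\le n(2k^2)^{n-1}k\rho\le\frac12.$$
The middle step uses that the two bases differ by at most $k\rho\le1$. Thus $w\ge f/2$.

In the same way, $|g_k*f-f|/f\le(1-\rho/k)^{-n}-1\le2\tau$, so $6\tau f\le R\le14\tau f$. Both $f$ and $g_k*f$ lie in $\mathcal L_\rho$. Therefore
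$$|\partial_iR|\le\rho(R+2f)\le3\rho f\le\frac k{2n}R,$$
that is, $R\in\mathcal L_{k-\kappa}$. Also $\theta w\ge4R$, and so for $1\le\epsilon\le\kappa$,
$$\epsilon^{1-n}w\ge\kappa^{1-n}w\ge\theta\kappa^{n+1}w\ge k^{n+1}R.$$
Lemma 4 now gives, for every $z$ and as functions of $u$,
$$B_z(u):=\theta w(z)g_\kappa(u-z)-R(u)g_k(u-z)\in\mathcal L_\kappa,\tag{6}$$
$$\epsilon^{-2n}w(z)g_\epsilon(u-z)-R(u)g_k(u-z)\in\mathcal L_\epsilon\qquad(1\le\epsilon\le\kappa).\tag{7}$$

**The mechanism.** We may assume that $\kappa=\epsilon_r$ for some $r$, by inserting this level and discarding its response. Let $V$ be the Laplace chain. The event $\{W_1=\dots=W_{r-1}=0\}$ has probability $\kappa^{-2n}\ge\theta$. Using an independent coin, choose a sub-event $E$ of probability $\theta$. Then $E$ is independent of $V_r$, and $V_1=\dots=V_r$ on $E$.

Let $V'$ be a Laplace chain at the levels $\epsilon_j-\kappa$, for those $j$ with $\epsilon_j>2\kappa$. Let $K_{z,u}$ be the law of the sequence whose $j$-th entry is $z$ if $\epsilon_j\le2\kappa$, and $u+V'_j$ otherwise. Define
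$$\mathbb P_u\big(Y_0\in dy,\ (Y_1,\dots,Y_m)\in\mathcal S\big)=M_y(u,\mathcal S)\,\mu(dy),$$
$$M_y(u,\mathcal S)=\mathbb E\big[w(u+V_1)\mathbf 1_{E^c}\mathbf 1_{\mathcal S}(u+V_1,\dots,u+V_m)\big]+\int B_z(u)K_{z,u}(\mathcal S)\,dz.\tag{8}$$
Both terms are nonnegative. Their total masses are $g_1*w-\theta g_\kappa*w$ and $\theta g_\kappa*w-R$, evaluated at $u$. By (5) these sum to $f_y(u)$, so $Y_0$ has the required law.

**Privacy.** Let $\mathcal S$ depend only on the first $j$ responses. It suffices to show that $M_y(\cdot,\mathcal S)\in\mathcal L_{\epsilon_j}$.

Let $D$ be any event determined by the coin and $W_1,\dots,W_{j-1}$. These variables are independent of $V_j$. Conditioning on $u+V_j=z$ gives
$$\mathbb E\big[w(u+V_1)\mathbf 1_D\mathbf 1_{\mathcal S}\big]=\int g_{\epsilon_j}(u-z)\varphi(z)\,dz\in\mathcal L_{\epsilon_j},\tag{9}$$
where $\varphi\ge0$ does not depend on $u$.

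Suppose $j\ge r$. The first term of (8) has the form (9). In the second term, $B_z\in\mathcal L_\kappa$ by (6), and $u\mapsto K_{z,u}(\mathcal S)$ lies in $\mathcal L_{\epsilon_j-\kappa}$. So both terms lie in $\mathcal L_{\epsilon_j}$.

Suppose $j<r$. The term $\theta wg_\kappa$ of $B_z$ restores exactly the contribution of $E$, so
$$M_y(u,\mathcal S)=\mathbb E\big[w(u+V_1)\mathbf 1_{\mathcal S}\big]-\int R(u)g_k(u-z)\mathbf 1_{\mathcal S}(z,\dots,z)\,dz.\tag{10}$$
Split the expectation according to the event $\{W_1=\dots=W_{j-1}=0\}$, which has probability $\epsilon_j^{-2n}$. Its complement contributes a term of the form (9). What remains of (10) is the integral of (7), with $\epsilon=\epsilon_j$, against $\mathbf 1_{\mathcal S}(z,\dots,z)\,dz$. This proves privacy. Formulas (8) and (10) also show that the law of a prefix does not depend on later levels.

**Accuracy.** By linearity, $\int w_y\,d\mu=1+\eta$ and $\int R_y\,d\mu=\eta$. Integrating (8) over $y$ therefore gives a noise law that depends neither on $u$ nor on $Q_0$.

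The first term contributes at most $(1+\eta)2n/\epsilon_j^2$ to the error of $Y_j$. In the second term, $z-u$ has density at most $(1+\eta)\theta g_\kappa$. We have $\kappa\ge\epsilon_j/2$ when $\epsilon_j\le2\kappa$, and $\epsilon_j-\kappa\ge\epsilon_j/2$ otherwise. So the second term contributes at most $4\theta(1+\eta)2n/\epsilon_j^2$. Finally,
$$(1+\eta)(1+4\theta)\le1+500\tau,$$
which proves (1) with $C=56000$. $\square$

### 3.3 Proof of Theorem 1(b)

We first show that a private density with nearly optimal error has a small Fourier transform along $\sigma$. The proof uses integration by parts in the manner of Stein's method. Its first step recovers the optimality of Laplace noise, which [13] proves by duality.

**Lemma 5.** *Let $p\in\mathcal L_1$ be a probability density such that $X=\int\|v\|_2^2\,p-2n$ is finite. Then $X\ge0$, and for every $k>0$,*
$$\Big|\int e^{\mathrm ik\sigma\cdot v}p(v)\,dv\Big|\le X+(2n+1)k^{-2n}.$$

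*Proof.* Put $s_i=\operatorname{sgn}v_i$ and $D_i=p+s_i\partial_ip$, so that $0\le D_i\le2p$. Let $\varphi$ be locally Lipschitz on $\mathbb R$, with $\varphi$ and $\varphi'$ of at most quadratic growth. Let $\chi$ be a bounded function of the coordinates other than $v_i$. Integration by parts gives
$$\int\big(s_i\varphi(v_i)-\varphi'(v_i)\big)\chi\,p=\int s_i\varphi(v_i)\,\chi\,D_i.\tag{11}$$

With $\varphi(t)=t|t|+2t$ and $\chi=1$, this reads
$$X_i:=\int(v_i^2-2)\,p=\int(v_i^2+2|v_i|)D_i.$$
Hence $X=\sum_iX_i\ge0$ and $\int|v_i|D_i\le X_i/2$.

The marginal density of $v_i$ lies in $\mathcal L_1$, so it is at most $1/2$. Splitting at $|v_i|=r$ gives $\int D_i\le2r+X_i/(2r)$ for all $r>0$. Thus $\int D_i\le2\sqrt{X_i}$.

Put $\beta(s)=1/(1-\mathrm iks)$ and $\varphi(t)=s\beta(s)(e^{\mathrm ikt}-1)$, where $s=\operatorname{sgn}t$. Then $|\varphi(t)|\le|t|$ and $s\varphi-\varphi'=e^{\mathrm ikt}-\beta(s)$. In $\int p\prod_ie^{\mathrm ikv_i}$, replace the factors $e^{\mathrm ikv_i}$ by $\beta(s_i)$, one at a time. By (11), step $i$ changes the integral by at most $X_i/2$.

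Next write $\beta(s)=\beta_0+\mathrm ik\beta_0s$ with $\beta_0=1/(1+k^2)$. Each of $|\beta(s)|$, $\beta_0$ and $k\beta_0$ is at most $1/k$. Replace the factors $\beta(s_i)$ by $\beta_0$, one at a time. By (11) with $\varphi=1$, step $i$ changes the integral by at most
$$k^{-n}\cdot2\sqrt{X_i}\le X_i/2+2k^{-2n}.$$
The final integral is $\beta_0^n\le k^{-2n}$. Adding these bounds proves the lemma. $\square$

Consider any continuation with $M=\sup_u\mathbb E_u\|Y_1-u\|_2^2<\infty$. Draw the input $U$ from $g_\gamma$, where $\gamma>0$. The posterior density of $U$ given $(Y_0,Y_1)$ lies in $\mathcal L_{1+\gamma}$. So the posterior density of $(1+\gamma)(U-Y_1)$ lies in $\mathcal L_1$. Lemma 5 gives $(1+\gamma)^2M\ge2n$, and letting $\gamma\to0$ settles the case $\rho=0$.

For $\rho>0$, define $k$ by $k^{2n-1}=8(2n+1)/\rho$, and put $A=\rho/(2k)\le1/2$. Take the first release
$$\mathbb P_u(Y_0=\pm1)=\tfrac12\big(1\pm A\cos(k\sigma\cdot u)\big).$$
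It is $\rho$-private, because $Ak/(1-A)\le\rho$. The characteristic function of $g_\gamma$ is positive, so
$$\mathbb E[Y_0\cos(k\sigma\cdot U)]=A\,\mathbb E\cos^2(k\sigma\cdot U)\ge A/2.$$
On the other hand, Lemma 5 at frequency $k/(1+\gamma)$ bounds the left side by
$$\mathbb E\,\big|\mathbb E[e^{\mathrm ik\sigma\cdot U}\mid Y_0,Y_1]\big|\le(1+\gamma)^2M-2n+(2n+1)\Big(\frac{1+\gamma}k\Big)^{2n}.$$
Letting $\gamma\to0$ yields
$$M-2n\ge\frac\rho{4k}-\frac\rho{8k}\ge\frac1{192}\,\rho^{\frac{2n}{2n-1}},$$
where we used $8(2n+1)\le24^{2n-1}$. This is (2) with $c=1/384$. $\square$

### 3.4 Proof of Theorem 2

**The mechanism.** Fix $y$ and put $s=f'/f$, so that $|s|\le\rho$. For $z\in\mathbb R$, let $p_z$ be the locally absolutely continuous solution of
$$p'(u)=-\min\big\{(1+s(u))\,p(u),\ (1-s(u))(1-p(u))\big\},\qquad p(z)=\tfrac12.\tag{12}$$
The right side is measurable in $u$ and Lipschitz in $p$. So the solution exists, is unique, is continuous in $z$, and is measurable in $y$.

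The constants $0$ and $1$ solve the differential equation, and distinct solutions do not meet. Hence $0<p_z<1$ and $p_z'\le-(1-\rho)\min\{p_z,1-p_z\}$. It follows that $z\mapsto p_z(u)$ increases strictly from $0$ to $1$. We define
$$\mathbb P_u(Y_1\le z\mid Y_0=y)=p_z(u).$$

The function $G_z=fp_z$ solves
$$G'=\max\{-G,\ G+f'-f\}.\tag{13}$$
So do $G_{-\infty}=0$ and $G_{+\infty}=f$. The right side is $1$-Lipschitz in $G$, and therefore $G_{z'}-G_z\in\mathcal L_1$ whenever $z<z'$. Thus $u\mapsto f_y(u)\,\mathbb P_u(Y_1\in\mathcal S\mid Y_0=y)$ lies in $\mathcal L_1$ for all intervals $\mathcal S$, and hence for all Borel sets. Integrating over $y$ shows that $(Y_0,Y_1)$ is $1$-private.

**Part (a).** We adapt the threshold-matching argument of Karlin and Rubin [14] and Lehmann [15]. Put
$$H_t(u)=f_y(u)\,\mathbb P_u(Z\le t\mid Y_0=y).$$
We take the version obtained by integrating the likelihoods of $(Y_0,Z)$ over $\{Z\le t\}$, against the conditional law of $Z$ given $Y_0=y$ at $u=0$. For almost every $y$, this version is nondecreasing in $t$, and both $H_t$ and $f-H_t$ lie in $\mathcal L_1$. Hence
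$$H_t'\ge\max\{-H_t,\ H_t+f'-f\}.\tag{14}$$

Define $\zeta(t)\in[-\infty,\infty]$ by $G_{\zeta(t)}(t)=H_t(t)$. Comparing (13) and (14) by Grönwall's inequality gives
$$H_t\ge G_{\zeta(t)}\ \text{ on }[t,\infty),\qquad H_t\le G_{\zeta(t)}\ \text{ on }(-\infty,t].\tag{15}$$
For $t<t'$ we have $G_{\zeta(t')}(t')=H_{t'}(t')\ge H_t(t')\ge G_{\zeta(t)}(t')$. So $\zeta$ is nondecreasing.

Let $T(y,z)=\inf\{t\in\mathbb Q:\zeta(t)\ge z\}$. Then $T<t$ implies $z\le\zeta(t)$, and $T>t$ implies $z>\zeta(t)$. Integrating (15) over $y$ gives
$$\mathbb P_u(\hat Z<t)\le\mathbb P_u(Z\le t)\quad(t\le u),\qquad\mathbb P_u(\hat Z>t)\le\mathbb P_u(Z>t)\quad(t\ge u).$$
In particular $\hat Z$ is almost surely finite. Taking a left limit in $t$ in the first inequality proves (a).

**Part (b).** Put $b=(1-\rho)/2$ and $\Gamma(t)=\mathbb P(V^*>t)$. By (3), $\Gamma(0)=1/2$ and $\Gamma'=-\min\{\Gamma,b\}$ on $[0,\infty)$.

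We change variables in (12) to remove the dependence on $s$. Define $\psi:[0,\frac12)\to[0,\infty)$ by
$$\psi(p)=p\quad(p\le b),\qquad\psi(p)=b\Big(\frac\rho{1-2p}\Big)^a\quad(p\ge b).$$
This is an increasing convex $C^1$ bijection. For $p\ge b$ it satisfies $\rho\psi=b(1-2p)\psi'$. We claim that, for $0<p<1/2$ and $|s|\le\rho$,
$$s\psi(p)-\psi'(p)\min\{(1+s)p,(1-s)(1-p)\}\le-\psi'(p)\min\{p,b\}.\tag{16}$$
If $p\le b$, the first minimum is $(1+s)p$, and both sides equal $-p$. If $p\ge b$, that minimum is $2b(1-p)$ at $s=\rho$ and $2bp$ at $s=-\rho$. So equality holds at both endpoints. The left side is convex in $s$, which proves the claim.

The right side of (16) equals $-\Lambda(\psi(p))$, where $\Lambda(x)=x\max\{1,(x/b)^{1/a}\}$ is convex. Hence $(f\psi(p_z))'\le-f\Lambda(\psi(p_z))$ on $(z,\infty)$. For $t>0$ put
$$I(t)=\int f_y(z+t)\,\psi\big(p_z(z+t)\big)\,\mu(dy),$$
where $p_z$ depends on $y$. Since $p_z(z+t)\le\frac12e^{-(1-\rho)t}$ for all $y$, the function $I$ is finite and locally Lipschitz on $(0,\infty)$.

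The measure $f_y(z+t)\mu(dy)$ is a probability measure. Fubini's theorem and Jensen's inequality therefore give $I'\le-\Lambda(I)$. So $q=\psi^{-1}(I)$ satisfies $q<1/2$ and $q'\le-\min\{q,b\}$. By comparison, $q(t)\le\Gamma(t-t_0)$ for all $0<t_0<t$, and so $q\le\Gamma$. Jensen's inequality for $\psi$ now gives
$$\mathbb P_{z+t}(Y_1\le z)=\int f_y(z+t)\,p_z(z+t)\,\mu(dy)\le q(t)\le\Gamma(t).$$
At $t=0$ both ends equal $1/2$. The other tail follows by symmetry, since (12) is invariant under $(u,z,p,s)\mapsto(-u,-z,1-p,-s)$.

**Part (c).** For $0<\delta<1$, let $h(x)=\operatorname{dist}(x,2\delta\mathbb Z)$ and $\beta=\rho/(1+\rho\delta)$. In any dimension, define a one-bit mechanism by
$$f_\pm(u):=\mathbb P_u(Y_0=\pm1)=\tfrac12\big(1\pm\beta h(\sigma\cdot u)\big).\tag{17}$$
It is $\rho$-private, because $\beta/(1-\beta\delta)=\rho$.

Let $n=1$, let $(Y_0,Z)$ be a continuation, and fix $t$. Put
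$$H_\pm(u)=\mathbb P_u(Y_0=\pm1,\ Z\le t),\qquad H=H_++H_-,\qquad D=H_+-H_-.$$
Then $|D|\le1$ and $|D'|\le1$. At a point where $h'=y\in\{\pm1\}$ we have $f_y'=\beta/2$. As in (14), $H_y'\ge H_y+\beta/2-f_y$ and $H_{-y}'\ge-H_{-y}$. Adding these gives, almost everywhere,
$$H'\ge h'D-b-O(\delta)=(hD)'-b-O(\delta).$$
The implied constants here and below depend only on $\rho$.

Integrate over $[t-r,t+r]$, where $0\le r\le a$. Since $|hD|\le\delta$ and $\Gamma(r)=\frac12-br\ge b$,
$$\mathbb P_{t-r}(Z>t)+\mathbb P_{t+r}(Z\le t)\ge1-2br-O(\delta)\ge(1-O(\delta))\,2\Gamma(r).$$
The inequality between the two ends extends to $r>a$. Indeed, by privacy the left side is at least $e^{-(r-a)}$ times its value at $a$, while $\Gamma(r)=e^{-(r-a)}\Gamma(a)$.

Averaging over $t\in[-L,L]$ gives, for every $r\ge0$,
$$\liminf_{L\to\infty}\frac1{2L}\int_{-L}^L\mathbb P_u(|Z-u|\ge r)\,du\ge(1-O(\delta))\,\mathbb P(|V^*|\ge r).$$
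By continuity of $\Gamma$, the same bound holds for the event $|Z-u|>r$. Integrate over the level sets of $\ell$, apply Fatou's lemma, and take $\delta$ small. This proves (c).

Parts (b) and (c) give $\Pi_1(\rho)=\frac12\mathbb E(V^*)^2=b\,(a^3/3+a^2+2a+2)$, which is (4). $\square$

### 3.5 Proof of Theorem 3

The upper bound is composition. For the lower bound we use the first release (17), together with an oscillating test function as in homogenization theory. Let $(Y_0,Y_1)$ be a continuation with worst-case mean-squared error $M$. Draw $U\sim g_\delta$, and put
$$V=U-Y_1,\qquad\omega=Y_0\,h'(\sigma\cdot U)\in\{\pm1\}.$$
Let $S_i$ be the $i$-th partial derivative of the log posterior density, evaluated at $U$. Then $|S_i|\le1+\delta$. For bounded $\varphi(u,Y_0,Y_1)$ that is uniformly Lipschitz in $u$, integration by parts gives $\mathbb E\,\partial_i\varphi=-\mathbb E\,\varphi S_i$.

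**A divergence bound.** Let $J$ and $K$ be smooth vector fields with bounded derivatives of all orders, such that $|J_i|\le K_i$ and $\sum_iK_i=1$. We claim that
$$\mathbb E\operatorname{div}J(V)\le1-\rho+O(\delta),\tag{18}$$
with a constant that depends only on $n$, $J$ and $K$.

Evaluate $J$ and $K$ at $V$. Since $\sum_i|\omega K_i-J_i|=1-\omega\sum_iJ_i$,
$$\mathbb E\operatorname{div}J+\sum_i\mathbb E\,\omega K_iS_i=\mathbb E\sum_i(\omega K_i-J_i)S_i\le(1+\delta)\Big(1-\mathbb E\,\omega\sum_iJ_i\Big).\tag{19}$$
We make three observations.

- For bounded Lipschitz $\varphi=\varphi(V)$, we have $\omega\varphi=\partial_1(Y_0h\varphi)-Y_0h\,\partial_1\varphi$, where $h=h(\sigma\cdot U)\in[0,\delta]$. So $\mathbb E\,\omega\varphi=O(\delta)$, and the right side of (19) is $1+O(\delta)$.
- The function $\omega$ is constant in the direction $e_i-e_1$. Integrating by parts in that direction gives $\mathbb E\,\omega K_i(S_i-S_1)=-\mathbb E\,\omega(\partial_i-\partial_1)K_i=O(\delta)$. Hence $\sum_i\mathbb E\,\omega K_iS_i=\mathbb E\,\omega S_1+O(\delta)$.
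- Integrating out $Y_1$ gives $\mathbb E[S_1\mid U,Y_0]=\partial_1\log(g_\delta f_{Y_0})(U)$. By (17), $\sum_{y=\pm1}y\,h'\,\partial_1f_y=\beta$. Hence $\mathbb E\,\omega S_1\ge\beta-\delta=\rho-O(\delta)$.

Together these prove (18).

**The vector field.** For $v\ne0$, put
$$\lambda=\frac{\|v\|_2}{\sqrt{2n}},\qquad\Psi_i=v_i|v_i|+2\lambda v_i,\qquad N=\|\Psi\|_1=2n\lambda^2+2\lambda\|v\|_1.$$
Direct differentiation gives
$$\operatorname{div}\Psi=2\|v\|_1+2(n+1)\lambda\ge N/\lambda,\qquad|\partial_iN|\le\big(2\sqrt{2n}+2+2\sqrt n\big)\lambda\le8\sqrt n\,\lambda.$$
Let $J^0=\Psi/N$ and $c_n=1-4/\sqrt n\ge0$. Then $\|J^0\|_1=1$. Since $N\ge2n\lambda^2$,
$$\operatorname{div}J^0\ge\frac1\lambda-\frac{8\sqrt n\,\lambda}N\ge\frac{c_n\sqrt{2n}}{\|v\|_2}.$$
The field $J^0$ is homogeneous of degree zero and locally Lipschitz away from the origin. As $n\ge2$, the inequality also holds on $\mathbb R^n$ in the sense of distributions.

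Convolve $J^0_i$ and $|J^0_i|$ with a smooth probability density supported in the Euclidean ball of radius $r$. Call the results $J_i$ and $K_i$. They meet the conditions of (18), and $\operatorname{div}J(v)\ge c_n\sqrt{2n}/(\|v\|_2+r)$. Jensen's inequality now gives
$$\frac{c_n\sqrt{2n}}{\sqrt M+r}\le1-\rho+O(\delta).$$
This holds for every continuation of (17), so it holds with $2n\,\Pi_n(\rho)$ in place of $M$. Letting $\delta\to0$ and then $r\to0$ gives $\Pi_n(\rho)\ge c_n^2/(1-\rho)^2$. $\square$
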